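# A One-Inequality Proof of the Maximin-Projection Theorem for Optimal Treatment Decision

Claude

*Autonomous unpublished manuscript*

**Summary.** When treatment effects differ between groups of patients, a single decision rule may be judged by its value in the least favourable group. Suppose that the groups have linear treatment contrasts with a common intercept and share an integrable spherical covariate distribution. Shi, Song, Lu and Fu (2018, theorem 2) showed that, at any fixed threshold, the maximin-projection direction maximizes this worst-case value. We derive their theorem from the inequality $td\le\max(t,0)$ for $0\le d\le1$ and the equality case of Cauchy–Schwarz. The argument takes a few lines and needs no change of coordinates, polar representation or auxiliary lemma. We also identify the thresholds at which all directions tie. When the maximin projection is positive, the same inequality shows that the rule, with a suitable threshold, is maximin among all treatment regimes.

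*Keywords*: Heterogeneity; Maximin-projection learning; Optimal treatment regime; Spherical distribution.

## 1. Introduction

Medical data are often collected at several centres or over several periods, and the best treatment for a patient with given covariates need not be the same in all of them. A cautious response is to choose the treatment regime whose smallest groupwise value is largest. Meinshausen and Bühlmann (2015) developed such a criterion for linear regression. For treatment decisions, Shi et al. (2018) proposed maximin-projection learning, which selects the unit vector whose smallest inner product with the groupwise coefficient vectors is largest. Their theorem 2 is the main justification of the method. It states that, for linear contrasts with a common intercept and identically distributed spherical covariates, this vector also maximizes the smallest value difference. Lu et al. (2026, proposition 1) give a related result for multi-domain outcomes with centred Gaussian covariates.

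The proof of Shi et al. (2018) first reduces the problem to two coordinates and invokes a polar representation of spherical marginals from Fang et al. (1990). It then conditions on the radius, separates three cases and evaluates a trigonometric integral. A monotonicity lemma from their supplement finishes the argument.

A shorter route goes through the fact that, under a spherical law, the first moment of a half-space points along its normal. This fact is known; see Harms (2019, proposition 3.10). It is a consequence of the linearity of spherical conditional means (Eaton, 1986), a property exploited in regression by Li and Duan (1989). Citing it would merely move the work elsewhere. To obtain it by symmetry, one checks three things in turn: the moment is a multiple of the normal, the multiplier does not depend on the normal, and the multiplier is nonnegative.

In this paper, we obtain all three from a single inequality, which says that no rule does better than treating exactly those patients whose contrast is positive. The inequality is the one behind the lemma of Neyman and Pearson (1933), and it also gives the support function of the lift zonoid of Koshevoy and Mosler (1998). Our contribution is its use as a self-contained proof of the maximin-projection theorem. Neither the inequality nor the half-space identity is claimed as new.

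Section 2 fixes notation and gives an example. Section 3 states the theorem and two complements, and Section 4 compares the proofs. The main proof is in Section A. The complements, on which it does not depend, are proved in Sections B and C.

## 2. Preliminaries and a toy example

### 2.1. Preliminaries

There are $G$ groups and two treatments, labelled 0 and 1. For a patient in group $g$ with covariates $x\in\mathbb R^s$, $s\ge1$, the expected gain from treatment 1 over treatment 0 is $x^T\beta_g+c_0$. The vectors $\beta_1,\ldots,\beta_G$ and the common intercept $c_0$ are arbitrary. A regime is a measurable map $d:\mathbb R^s\to[0,1]$ giving the probability of treatment 1. Its value difference in group $g$, relative to always giving treatment 0, is

$$\mathrm{VD}_g(d)=\mathrm E\{(X_g^T\beta_g+c_0)\,d(X_g)\},$$

where $X_g$ is the covariate vector in that group. For $d(x)=I(x^T\beta>-c)$ we write $\mathrm{VD}_g(\beta,c)$. Define

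$$F(\beta)=\min_g\beta^T\beta_g,\qquad F_0=\max_{\|\beta\|_2=1}F(\beta).$$

A *maximin-projection direction* $\beta^M$ is any unit vector with $F(\beta^M)=F_0$. One exists by compactness. We work under the following condition.

(C1.) Each $X_g$ has the law of a vector $X$ that satisfies $\mathrm E\|X\|_2<\infty$ and is spherical, that is, $UX\stackrel d=X$ for every orthogonal matrix $U$.

Integrability adds nothing to the assumptions of Shi et al. (2018), whose covariates have mean zero and identity covariance. Let $Z$ be the first coordinate of $X$. Every unit vector is the first row of an orthogonal matrix, so

$$X^Tu\stackrel d=Z\qquad\text{whenever }\|u\|_2=1.\tag{1}$$

In particular $Z\stackrel d=-Z$ and $\mathrm EZ=0$. With $t_+=\max(t,0)$, put

$$p(c)=\Pr(Z>-c),\qquad a(c)=\mathrm E(Z+c)_+-c\,p(c)=\mathrm E\{Z\,I(Z>-c)\}.$$

### 2.2. A toy example

Shi et al. (2018) write their conclusion as $\beta^M=\arg\max_{\|\beta\|_2=1}\min_g\mathrm{VD}_g(\beta,c)$. An example shows how this has to be read. Let $X$ be uniform on the circle of radius $\sqrt2$ in $\mathbb R^2$, so that it has mean zero and identity covariance. Take $G=1$ and $\beta_1=(1,0)^T$. Then $\beta^M=\beta_1$ is unique. At $c=2$, however, every unit direction treats every patient, and all directions have the same value.

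For general $c$, the assertion is therefore that $\beta^M$ is *a* maximizer. We prove this, and show that the two sets of maximizers are equal whenever both treatments are assigned with positive probability.

## 3. Optimality of the maximin projection

### 3.1. Statistical interpretation

THEOREM 1 (MAXIMIN-PROJECTION THEOREM). *Assume (C1) and fix $c\in\mathbb R$.*

*(a) We have $a(c)\ge0$ and, for every unit vector $\beta$,*

$$\min_g\mathrm{VD}_g(\beta,c)=a(c)F(\beta)+c_0\,p(c).\tag{2}$$

*Hence every $\beta^M$ maximizes $\min_g\mathrm{VD}_g(\beta,c)$ over $\|\beta\|_2=1$.*

*(b) If $0<p(c)<1$, there are no other maximizers. If $p(c)\in\{0,1\}$, every unit vector is a maximizer.*

REMARK 3.1. *This contains theorem 2 of Shi et al. (2018) at full strength. The $\beta_g$ may have unequal norms or be linearly dependent, and $F_0$ may have either sign or vanish. The law of $X$ needs neither a density nor a second moment.*

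The same inequality settles the choice of threshold.

THEOREM 2 (OPTIMALITY AMONG ALL REGIMES). *Assume (C1) and $F_0>0$, and set $c^M=c_0/F_0$. Then, for every regime $d$,*

$$\min_g\mathrm{VD}_g(d)\le\mathrm E(F_0Z+c_0)_+=\min_g\mathrm{VD}_g(\beta^M,c^M).$$

REMARK 3.2. *Theorem 4 of Shi et al. (2018) is the comparison with regimes $I(x^T\beta^M>-c)$. Theorem 2 also admits nonlinear and randomized competitors.*

For completeness, we include their theorems 1 and 3, which concern the percentage of correct decisions,

$$\mathrm{PCD}_g(\beta,c)=1-\mathrm E\,|I(X_g^T\beta>-c)-I(X_g^T\beta_g>-c_0)|.$$

THEOREM 3 (CORRECT DECISIONS). *Assume (C1) and that all $\|\beta_g\|_2$ are equal. For each $c$, every $\beta^M$ maximizes $\min_g\mathrm{PCD}_g(\beta,c)$ over $\|\beta\|_2=1$. If $F_0>0$, then $c^M=c_0/F_0$ maximizes $\min_g\mathrm{PCD}_g(\beta^M,c)$ over $c$.*

### 3.2. Geometrical characterization

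The proof of theorem 1 has a simple picture. Consider all regimes $d$ that treat a proportion $p(c)$ of the patients. Their moment vectors $\mathrm E\{Xd(X)\}$ lie in the ball of radius $a(c)$ about the origin. The moment vector of $I(x^T\beta>-c)$ also lies on the plane tangent to this ball at $a(c)\beta$, so it is the point of tangency. Each value difference is an affine function of the moment vector, and hence of $\beta$.

## 4. Discussion

### 4.1. Alternative proofs

The proof in Section A uses sphericity only through the one-dimensional statement (1), and never examines the joint law of $X^T\beta$ and $X^T\beta_g$. This is why the planar reduction, the polar representation, the three cases and the integral of Shi et al. (2018) are not needed. Their monotonicity lemma is not needed either, because (2) is an exact identity.

The symmetry route mentioned in Section 1 is also short, and our gain over it is smaller. That route constructs the orthogonal map $2\beta\beta^T-I_s$, or uses a conditional mean, to find the line containing the moment vector. It then computes the coefficient and argues separately for its sign. In Section A the coefficient appears as a norm, so direction, length and sign are found in one step.

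The claim of simplification concerns theorem 1. We make no comparison with the supplementary proofs of the other results of Shi et al. (2018), and we do not treat their estimation theory.

### 4.2. Extensions

Section A computes the value difference of each group separately. Theorem 1 therefore remains true for any nonempty bounded family of coefficient vectors, with infima in place of minima.

## References

Baernstein, A. and B. A. Taylor (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Math. J. 43*, 245–268.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal. 20*, 272–276.

Fang, K. T., S. Kotz, and K. W. Ng (1990). *Symmetric Multivariate and Related Distributions*. Chapman and Hall, London.

Harms, N. (2019). Testing halfspaces over rotation-invariant distributions. In *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1811.00139.

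Koshevoy, G. and K. Mosler (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli 4*(3), 377–399.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *Ann. Statist. 17*(3), 1009–1052.

Lu, Y., W. Fei, Y. Wang, and M. Liu (2026). Maximin learning of individualized treatment effect on multi-domain outcomes. arXiv:2603.27114.

Meinshausen, N. and P. Bühlmann (2015). Maximin effects in inhomogeneous large-scale data. *Ann. Statist. 43*(4), 1801–1830.

Neyman, J. and E. S. Pearson (1933). On the problem of the most efficient tests of statistical hypotheses. *Philos. Trans. R. Soc. Lond. Ser. A 231*, 289–337.

Shi, C., R. Song, W. Lu, and B. Fu (2018). Maximin projection learning for optimal treatment decision with heterogeneous individualized treatment effects. *J. R. Stat. Soc. Ser. B Stat. Methodol. 80*(4), 681–702.

## A. Proof of theorem 1

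Write $a=a(c)$ and $p=p(c)$.

(a) Fix a unit vector $\beta$, and let $D=I(X^T\beta+c>0)$ and $m=\mathrm E(XD)$. By (1), $\mathrm ED=p$ and, for every unit vector $u$,

$$u^Tm=\mathrm E\{(X^Tu+c)D\}-cp\ \le\ \mathrm E(X^Tu+c)_+-cp=a,$$

with equality at $u=\beta$. Since the maximum of $u^Tm$ over unit vectors is $\|m\|_2$, this says that $\beta^Tm=\|m\|_2=a$. Thus $a\ge0$, and $m=a\beta$ by the equality case of Cauchy–Schwarz. Therefore

$$\mathrm{VD}_g(\beta,c)=\beta_g^Tm+c_0p=a\,\beta^T\beta_g+c_0p.$$

Taking the minimum over $g$ gives (2). As $a\ge0$ and $p$ do not depend on $\beta$, every maximizer of $F$ maximizes (2).

(b) Recall that $\mathrm EZ=0$. If $0<p<1$, then $a/p=\mathrm E(Z\mid Z>-c)>\mathrm E(Z\mid Z\le-c)=-a/(1-p)$. So $a>0$, and (2) has the same maximizers as $F$. If $p\in\{0,1\}$, then $a=0$ and (2) is constant. ∎

## B. Proof of theorem 2

As in the characterization of maximin effects by Meinshausen and Bühlmann (2015), let $b$ be the point of smallest norm in the convex hull of $\beta_1,\ldots,\beta_G$. The function $\|b+t(\beta_g-b)\|_2^2$ on $0\le t\le1$ is smallest at $t=0$, so $b^T\beta_g\ge\|b\|_2^2$ for every $g$. Consequently

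$$0<F_0\le b^T\beta^M\le\|b\|_2\le F(b/\|b\|_2)\le F_0,$$

and $\|b\|_2=F_0$. A minimum is at most any weighted average, so (1) gives

$$\min_g\mathrm{VD}_g(d)\le\mathrm E\{(X^Tb+c_0)d(X)\}\le\mathrm E(X^Tb+c_0)_+=\mathrm E(F_0Z+c_0)_+.$$

The last term equals $F_0\,\mathrm E(Z+c^M)_+=a(c^M)F_0+c_0\,p(c^M)$, which is $\min_g\mathrm{VD}_g(\beta^M,c^M)$ by (2). ∎

## C. Proof of theorem 3

We use the classical device of pairing a point with its mirror image (cf. Baernstein and Taylor, 1976). Let $r$ be the common norm of the $\beta_g$. For $\|\beta\|_2=1$ and $\|b\|_2=r$, put $D(x)=I(x^T\beta>-c)$, $H_b(x)=I(x^Tb>-c_0)$ and

$$P(\beta,b)=1-\mathrm E|D(X)-H_b(X)|=\mathrm E\{1-D(X)-H_b(X)+2D(X)H_b(X)\}.$$

Two such pairs $(\beta,b)$ with the same inner product differ by an orthogonal map. Hence $P(\beta,b)=\psi_c(\beta^Tb)$ for some function $\psi_c$, which we show to be nondecreasing.

Let $b,b'$ have norm $r$, with $\beta^Tb>\beta^Tb'$. Put $w=(b-b')/\|b-b'\|_2$, so that $w^T\beta>0$. The reflection $R=I_s-2ww^T$ exchanges $b$ and $b'$, so $\Delta=H_b-H_{b'}$ satisfies $\Delta(Rx)=-\Delta(x)$. Averaging over $X$ and $RX$ gives

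$$P(\beta,b)-P(\beta,b')=\mathrm E[\{2D(X)-1\}\Delta(X)]=\mathrm E[\{D(X)-D(RX)\}\Delta(X)].$$

Both $x^T\beta-(Rx)^T\beta$ and $x^Tb-x^Tb'$ are positive multiples of $w^Tx$. The two factors in the last expectation thus never have opposite signs, and $\psi_c$ is nondecreasing. It follows that $\min_g\mathrm{PCD}_g(\beta,c)=\psi_c\{F(\beta)\}$, which proves the first assertion.

Now let $F_0>0$ and $\beta=\beta^M$, and choose $g$ with $\beta^T\beta_g=F_0$. This group attains the minimum PCD for every $c$. Write $X^T\beta_g+c_0=T+W$, where $T=F_0X^T\beta+c_0$ and $W=X^T(\beta_g-F_0\beta)$. Applying the orthogonal map $2\beta\beta^T-I_s$ to $X$ preserves $T$ and $D(X)$ and changes the sign of $W$. Therefore

$$\mathrm{PCD}_g(\beta,c)=\Pr(T+W\le0)+\mathrm E\big[D(X)\{I(T+W>0)+I(T-W>0)-1\}\big].$$

The expression in braces is nonnegative when $T>0$ and nonpositive when $T\le0$. The right-hand side is therefore maximized by $D(X)=I(T>0)$, which is the choice $c=c^M$. ∎
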